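# Memory for Linear-Time TreeSHAP: Matching Bounds for Lookup-Only and Unwind-Free Scoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast TreeSHAP v2 stores $L2^D$ numbers for a tree with $L$ leaves and depth $D$, and then computes the exact path-dependent SHAP values of a sample in $O(LD)$ time. We study what a table of $L2^{D+b}$ numbers can achieve. For $2\log_2D\le b\le D$, a table shared between neighboring leaves gives $O(LD/b)$ time on every tree, which is linear in $L$ when $b=\Omega(D)$. We prove two lower bounds, both for schemes that must work for all covers and leaf values. First, if each SHAP value is a linear combination of table entries, then $\Omega(LD/(b+1))$ lookups are needed on complete trees, whatever the entries contain. Second, suppose that scoring may also multiply and share intermediate results, but is *unwind-free*: it is multilinear and never has to remove a feature from a large irreducible factor. This class contains Fast TreeSHAP v2, exact quadrature, and subtraction-free programs. We construct trees on which it needs $\Omega(L\min\{\log D,\,D/(b+1)\})$ operations. In both classes, worst-case linear time is therefore possible exactly when the table may hold $2^{(1+\Omega(1))D}$ numbers per leaf.

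## 1 Introduction

TreeSHAP [2] is a standard method for explaining tree models, and a deployed model may have to be explained on millions of samples. Yang [1] exploited this repetition by splitting the computation into two steps. A *Prep* step builds a table of $L2^D$ numbers from the tree. A *Score* step uses the table to explain each sample in $O(LD)$ time, a factor $D$ faster than TreeSHAP.

The same $O(LD)$ bound can be reached with no exponential table [3, 4], and it remains the best published bound that we know for exact computation on general trees. The output has at most $L-1$ nonzero coordinates, so a second factor $D$ is still at stake. Can precomputation remove it, and how much memory does that take?

In this paper we answer the question for two classes of scoring procedures. We write the table size as $L2^{D+b}$, so that Fast TreeSHAP v2 has $b=0$.

- A simple grouping of leaves gives $O(LD/b)$ time on every tree for $2\log_2D\le b\le D$ (Theorem 1). Raising the memory exponent from $D$ to $(1+\varepsilon)D$ thus gives exact scoring in $O(L)$ time, for any fixed $\varepsilon>0$.
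- For *lookup-only* scoring, this tradeoff is optimal up to a constant factor over its whole range (Theorem 2).
- For *unwind-free* arithmetic, it is optimal for $D/\log D\le b\le D$. With any smaller table, including that of Fast TreeSHAP v2, some trees require $\Omega(L\log D)$ operations (Theorem 3).

Theorem 3 is our main result. It is a superlinear lower bound that holds against exponentially many precomputed polynomials, and against a different program for each sample. It needs no complexity assumption, but it does restrict the arithmetic. We prove no superlinear bound for unrestricted programs.

## 2 Related Work

The authors of [3, 4] obtained $O(LD)$ time by aggregating leaf contributions over subtrees. In [5, 6, 7], the Shapley integral is evaluated by quadrature, which is exact with about $D/2$ nodes. A fixed number of nodes gives $O(L)$ time [6], but it is not exact and can reverse the sign of an attribution [8]. Guha [8] also gave a recursion for one leaf that passes $\tau$ weights to a block of $\tau$ features. Our Lemma 2 shows that a comparable cost at each scale $\tau\le\sqrt D$ is forced in the unwind-free class, unless the table already covers nearly the whole path.

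Among table methods, Woodelf [9, 10] tabulates the contributions of each leaf and scores in $O(LD)$ time. The authors of [11] tabulate marginal attributions of entire oblivious trees. Theorem 1 combines such tables with the Four Russians technique [12].

Our lower bounds borrow three ideas.

- Counting the cells used by many queries at once follows Pătraşcu and Thorup [13].
- Raz, Shpilka and Yehudayoff [14] used the fact that a gate missing few variables can feed few leave-one-out outputs; see also [15].
- Bounding sums of products through the singular locus follows Kumar [16] and Chatterjee, Kumar, She and Volk [17].

We add a weighted version of the last argument (Lemma 1), apply it at every scale, and construct trees on which the table cannot bypass it. Classical $n\log n$ bounds for symmetric functions [18] do not allow arbitrary precomputed polynomials as inputs.

## 3 Background

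### 3.1 SHAP Values for Trees

SHAP values add over the trees of an ensemble, so we consider one binary tree of depth $D\ge4$. Leaf $k$ has value $v_k$, and $P_k$ is the set of internal nodes on its path. Node $j$ sends a fraction $R_j$ of its cover to the left. The covering ratio $R_{kj}$ of $P_k$ at $j$ is therefore $R_j$ or $1-R_j$. In the path-dependent game [2], a split on a revealed feature follows the sample, and any other split averages its children with these ratios. The SHAP value of feature $i$ has the form
$$\phi_i=\sum_k v_k\phi_{ik}.$$

Our lower bounds use trees with *distinct features*, meaning that every internal node tests its own feature. For such trees we identify nodes with features. A sample matters only through its $L-1$ test outcomes, and a *random sample* has independent uniform outcomes.

Let $C_k\subseteq P_k$ be the set of nodes at which the sample agrees with $P_k$. Then $\phi_{ik}=0$ for $i\notin P_k$. For $i\in P_k$, Theorem 2 of [1] gives
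$$\phi_{ik}=\bigl(\mathbb 1\{i\in C_k\}-R_{ki}\bigr)\Bigl(\prod_{j\in P_k\setminus(C_k\cup\{i\})}R_{kj}\Bigr)\,U_{k,\,C_k\setminus\{i\}},\tag{1}$$
where, writing the Shapley weights as Beta integrals [19],
$$U_{k,C}=\int_0^1(1-t)^{|P_k|-|C|-1}\prod_{j\in C}\bigl(t+(1-t)R_{kj}\bigr)\,dt.\tag{2}$$

### 3.2 Prep and Score

TreeSHAP obtains each term from a state that contains the whole path, by removing feature $i$ with its UNWIND method. Fast TreeSHAP v2 avoids this by storing all the numbers $U_{k,C}$. Its Prep step takes $O(L2^DD)$ time, after which all contributions of one leaf take $O(D)$ time. These bounds also hold when features repeat [1].

As in [1], arithmetic operations and table accesses have unit cost. In the lower bounds, the shape and tests of the tree are fixed, while $R$ and $v$ are indeterminates. Table entries are functions of $(R,v)$. The entries to read and the operations to perform may depend arbitrarily on the sample, but not on $(R,v)$. Neither this choice nor the Prep step is charged.

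## 4 Time and Memory in TreeSHAP

### 4.1 Grouped Table Algorithm

Neighboring leaves share most of their paths. A slightly longer table key can therefore determine the contributions of a whole group of leaves.

**Theorem 1.** *Let $b$ be an integer with $2\log_2D\le b\le D$. For every tree, with repeated features allowed, a table of at most $L2^{D+b}$ entries can be built in $O(L2^{D+b})$ time. With it, the exact SHAP values of any sample are computed in $O(LD/b)$ time by adding up at most $6LD/b$ entries.*

Put $a=\lfloor b/2\rfloor$. The algorithm has two steps.

- **Prep.** Scan the leaves from left to right. Keep adding leaves to the current group while the union of their paths has at most $D+a$ nodes. For each group and each string of outcomes at these nodes, store the total contribution of the group to each feature tested there.
- **Score.** For each group, evaluate its tests, and add the corresponding row to the output.

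The complexity analysis is in Appendix A.1.

### 4.2 Lookup-Only Scoring

A scheme is *lookup-only* if, for each sample, it writes each $\phi_i$ as a real linear combination of table entries. Its cost is the total number of terms in these combinations. The entries may be arbitrary functions of $(R,v)$, and cancellation is allowed. The scoring steps of Woodelf and of Theorem 1 have this form.

**Theorem 2.** *Consider the complete tree of depth $D$ with distinct features, and let $b\ge0$. Every lookup-only scheme with at most $L2^{D+b}$ entries has expected cost at least*
$$\frac{LD}{8(b+6)}$$
*on a random sample.*

The proof is in Appendix A.2.

### 4.3 Unwind-Free Scoring

We now let Score multiply, and reuse intermediate results across features. We continue to assume distinct features.

A *value* is a nonzero real polynomial $g$ that is multilinear in $R$ and is either free of $v$ or a linear form $\sum_kv_kg_k(R)$. Its *$k$-part* $g^{(k)}$ is $g$ in the first case and $g_k$ in the second. The irreducible factors of a nonzero multilinear polynomial involve disjoint sets of variables. We call such a factor *wide* if it involves more than $D/4$ ratios.

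A program has two kinds of input. Each table entry that it reads costs one. Any value whose nonzero parts have no wide factor is available for free. A step costs one, and is either a product $gg'$ or an addition $\alpha g+\alpha'g'$ with nonzero real coefficients.

A value $g$ in the program *serves* $(i,k)$ if some path leads from $g$ to the output $\phi_i$, and the first linear form in $v$ on that path (possibly $g$ itself) has a nonzero $k$-part. Informally, $g$ takes part in the contribution of leaf $k$ to feature $i$.

**Definition.** A program is *unwind-free* if the following hold.

- **(A)** All inputs and intermediate results are values. The two operands of a product are never computed from inputs that involve a common ratio.
- **(B)** If $g$ serves $(i,k)$, then every wide factor of $g^{(k)}$ involves only ratios of nodes in $C_k\setminus\{i\}$. If $i\notin P_k$, then $g^{(k)}$ has no wide factor.

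Condition (A) is syntactic multilinearity. Condition (B) asks intermediate values to share a property that the answer (1) already has. It forbids placing a ratio in a wide factor from which it must later be removed.

The class contains the Score step of Fast TreeSHAP v2, the scoring steps of Woodelf and Theorem 1, exact quadrature, and subtraction-free programs with arbitrary nonnegative tables (Appendix A.5). It excludes UNWIND on long coefficient vectors, as used in the original TreeSHAP and in Fast TreeSHAP v1.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $D$ and all integers $b\ge0$ and $0\le m\le(1-\varepsilon)D$. There is a tree of depth $D$ with distinct features and $L=\Theta(2^mD)$ leaves on which every unwind-free scheme with at most $L2^{D+b}$ entries has cost at least*
$$cL\min\Bigl\{\log D,\ \frac{D}{b+1}\Bigr\}$$
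*with probability $1-o(1)$ over a random sample, as $D\to\infty$.*

The hard trees thus range from about $D$ leaves to about $2^{(1-\varepsilon)D}$ leaves. They are made of *brooms*. A broom is a long chain, the handle, which ends in about $\min\{\log D,D/(b+1)\}$ shorter chains, the bristles.

For each bristle, the program must either read $\Omega(D)$ entries that cover nearly all of its satisfied path, or perform $\Omega(D\log D)$ additions. The bristles are long enough that the table can rarely cover two of these paths with one entry. The program therefore pays for every bristle separately, or it pays for the additions. The proof is in Appendices A.3 and A.4.

### 4.4 Summary

Table 1 collects the bounds. Since the grouped algorithm belongs to both classes, Theorems 1–3 give the following threshold.

**Corollary.** *On trees with distinct features, lookup-only schemes with $L2^{D+b(D)}$ entries can achieve worst-case cost $O(L)$ if and only if $b(D)=\Omega(D)$. The same holds for unwind-free schemes.*

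**Table 1: Worst-case cost per sample and per tree.**

| Scheme | Table size | Cost |
|---|---|---|
| Fast TreeSHAP v2 [1] | $L2^D$ | $O(LD)$ |
| Subtree aggregation, exact quadrature [3–7] | no exponential table | $O(LD)$ |
| Grouped table, fixed $\varepsilon>0$ | $L2^{(1+\varepsilon)D}$ | $O(L)$ |
| Best lookup-only, $2\log_2D\le b\le D$ | $L2^{D+b}$ | $\Theta(LD/b)$ |
| Best unwind-free, $D/\log D\le b\le D$ | $L2^{D+b}$ | $\Theta(LD/b)$ |
| Best unwind-free, $b<D/\log D$ | $L2^{D+b}$ | $\Omega(L\log D)$ |

## 5 Evaluation

We report exact counts and have not run timing experiments. In a complete tree, take each bottom subtree of height $h$ as a group. There are $L/2^h$ groups, and each has a key of $D-h+2^h-1$ bits. Table 2 shows the result for $D=8$ with 255 distinct features.

**Table 2: Complete tree of depth 8.**

| Scheme | Key bits | Table entries | Output updates per sample |
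|---|---:|---:|---:|
| Fast TreeSHAP v2 | 8 | 65,536 | 2,048 |
| Grouped, $h=2$ | 9 | 294,912 | 576 |
| Grouped, $h=3$ | 12 | 1,572,864 | 384 |
| Grouped, $h=4$ | 19 | 159,383,552 | 304 |

Most of the saving comes from the first few extra bits. Actual running time will also depend on cache behavior.

## 6 Conclusion

Precomputation can remove the remaining depth factor from exact TreeSHAP. Any constant-factor increase in the memory exponent of Fast TreeSHAP v2 suffices. For lookup-only and unwind-free scoring, such an increase is also necessary.

Two questions remain. For $b$ much smaller than $D/\log D$, we do not determine the exact order of the unwind-free cost. We also do not know whether unrestricted arithmetic can reach $O(L)$ with $L2^D$ entries. Our lower bounds concern exact values on trees with many features, so they do not limit approximation or methods for few features.

## References

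[1] J. Yang. Fast TreeSHAP: Accelerating SHAP value computation for trees. arXiv:2109.09847, 2021.

[2] S. M. Lundberg et al. Explainable AI for trees: From local explanations to global understanding. arXiv:1905.04610, 2019.

[3] A. Karczmarz, A. Mukherjee, P. Sankowski, P. Wygocki. Improved feature importance computations for tree models: Shapley vs. Banzhaf. arXiv:2108.04126, 2021.

[4] P. Yu, C. Xu, A. Bifet, J. Read. Linear TreeShap. NeurIPS, 2022.

[5] W. Li, Y. Yu, B. K. H. Low. TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. arXiv:2602.11623, 2026.

[6] R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.

[7] M. Mohammadi, G. Reznikov, P. Sinitcyn, K. Muandet, S. L. Chau. QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870, 2026.

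[8] S. Guha. Who explains the explanations? Correctness, memory, shape and streams. arXiv:2612.15941, 2026.

[9] A. Nadel, R. Wettenstein. From decision trees to Boolean logic: A fast and unified SHAP algorithm. arXiv:2511.09376, 2025.

[10] R. Wettenstein, A. Nadel, U. Boker. WOODELF-HD: Efficient background SHAP for high-depth decision trees. arXiv:2604.10569, 2026.

[11] K. Filom, A. Miroshnikov, K. Kotsiopoulos, A. Ravi Kannan. On marginal feature attributions of tree-based models. arXiv:2302.08434, 2023.

[12] V. Arlazarov, E. Dinic, M. Kronrod, I. Faradzev. On economical construction of the transitive closure of a directed graph. Dokl. Akad. Nauk SSSR, 1970.

[13] M. Pătraşcu, M. Thorup. Higher lower bounds for near-neighbor and further rich problems. FOCS, 2006.

[14] R. Raz, A. Shpilka, A. Yehudayoff. A lower bound for the size of syntactically multilinear arithmetic circuits. SIAM J. Comput., 2008.

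[15] N. Alon, M. Kumar, B. L. Volk. Unbalancing sets and an almost quadratic lower bound for syntactically multilinear arithmetic circuits. arXiv:1708.02037, 2017.

[16] M. Kumar. A quadratic lower bound for homogeneous algebraic branching programs. Computational Complexity, 2019.

[17] P. Chatterjee, M. Kumar, A. She, B. L. Volk. Quadratic lower bounds for algebraic branching programs and formulas. Computational Complexity, 2022.

[18] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. Numer. Math., 1973.

[19] G. Owen. Multilinear extensions of games. Management Science, 1972.

[20] A. Morgan, A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput., 1987.

## A Appendix

### A.1 Proof of Theorem 1

Number the leaves from left to right, and let $n_k$ count the internal nodes whose leftmost leaf is $k$. Then $\sum_kn_k=L-1$. The paths of leaves $p,\dots,q$ have a union of size $|P_p|+\sum_{p<k\le q}n_k$.

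If $p,\dots,q$ is a group other than the last, then leaf $q+1$ did not fit. Hence $\sum_{p<k\le q+1}n_k\ge a+1$. These index ranges are disjoint for different groups. Since $L\ge D+1\ge a+1$, the number of groups is at most
$$1+\frac{L-1}{a+1}\le\frac{2L}{a+1}.$$

Each group has at most $D+a\le3D/2$ nodes. Score therefore evaluates at most $3LD/(a+1)\le6LD/b$ tests and adds at most that many entries. The result is exact because the contributions of a leaf depend only on the outcomes along its path.

We have $a\ge2$ and $D\le2^{b/2}$. The number of entries is thus at most
$$\frac{3LD}{a+1}2^{D+a}\le LD2^{D+a}\le L2^{D+b}.$$

To build them, first run the Prep step of Fast TreeSHAP v2. Then, for each leaf and each key of its group, compute the contributions of that leaf in $O(D)$ time and add them to the row. A repeated feature counts as satisfied when all of its tests on the path agree with the key. The total time is $O(LD2^{D+a})=O(L2^{D+b})$. ∎

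### A.2 Proof of Theorem 2

Fix one of the $D$ levels of internal nodes, and let $i(k)$ be the ancestor of leaf $k$ at that level. Let $t(x)$ be the number of terms used on sample $x$ for the features of that level. Then
$$\Psi(x)=\sum_kv_k\phi_{i(k),k}(x)$$
lies in the span of at most $t(x)$ entries. It suffices to prove $\mathbb E\,t(x)\ge L/(8(b+6))$.

**Independence.** Let $\psi_{k,C}$ be the function $v_k\phi_{i(k),k}$ when $C_k=C$. In the variables $R_{kj}$, formula (1) shows that $\psi_{k,C}$ contains the monomial $v_k\prod_{j\in P_k\setminus C}R_{kj}$ and is divisible by it. This monomial can occur in $\psi_{k,C'}$ only if $C'\supseteq C$. Considering a maximal $C$ in a supposed linear relation shows that all the $\psi_{k,C}$ are linearly independent. Each $\Psi(x)$ is a 0/1 vector in this basis.

Put $N=L/2$, and fix outcomes on the first $D-1$ levels. For $\sigma\in\{0,1\}^{D-1}$ and $y\in\{0,1\}^N$, define a sample $x(\sigma,y)$ by flipping all outcomes on the levels selected by $\sigma$ and using $y$ on the last level. There are $N$ choices of $\sigma$.

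Let $V_\sigma$ be the span of the $2^N$ distinct vectors $\Psi(x(\sigma,y))$. For any leaf, the set $C_k$ determines $\sigma$. The spaces $V_\sigma$ therefore use disjoint sets of basis vectors.

**Counting.** Let $\bar t$ be the average of $t(x(\sigma,y))$, and put $w=2N\bar t$. There are $2^{N^2}$ tuples $(y_\sigma)_\sigma$. By Markov's inequality, at least half of them satisfy $\sum_\sigma t(x(\sigma,y_\sigma))\le w$. For each such tuple, some set of at most $w$ entries spans all $N$ vectors $\Psi(x(\sigma,y_\sigma))$.

Fix such a set, with span $W$. Then $\sum_\sigma\dim(W\cap V_\sigma)\le w$. A space of dimension $d$ contains at most $2^d$ vectors with 0/1 coordinates, since it projects injectively onto some $d$ coordinates. One set therefore handles at most $2^w$ tuples.

The table has $S\le4N^22^b$ entries. With $\lambda=2^{-b-5}$, the number of sets is at most
$$\sum_{j\le w}\binom Sj\le\lambda^{-w}(1+\lambda)^S\le2^{(b+5)w}e^{N^2/8}\le2^{(b+5)w+N^2/4}.$$

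It follows that $N^2-1\le(b+6)w+N^2/4$. Hence $(b+6)w\ge N^2/2$, which means $\bar t\ge L/(8(b+6))$. Averaging over the outcomes that we fixed, and summing over the levels, proves the theorem. ∎

### A.3 Two Lemmas for Theorem 3

The first lemma limits how the integral (2) can be written as a sum of products. The products may split the variables in different ways.

**Lemma 1.** *Let $E$ be a set of $n$ indices, let $e\ge0$ be an integer, and put*
$$U=\int_0^1(1-t)^e\prod_{j\in E}\bigl(t+(1-t)z_j\bigr)\,dt.$$
*Suppose $U=\sum_{q=1}^pF_qG_q$. Here $F_q$ is multilinear in the variables indexed by a set $B_q\subseteq E$ with $|B_q|\le n/2$, and $G_q$ is multilinear in the remaining variables. Then*
$$p\ge\frac n4\qquad\text{or}\qquad\sum_{q=1}^p\frac1{|B_q|+1}\ge1.$$

We use two standard facts over $\mathbb C$.

1. Take $s$ forms on $(\mathbb P^1)^s$, where the $q$th is homogeneous of degree $d_{qj}$ in the $j$th pair of coordinates. If the matrix $(d_{qj})$ has positive permanent, then the forms have a common zero. This is the existence part of the multihomogeneous Bézout theorem [20].
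2. A nonempty common zero set of $s$ forms on $(\mathbb P^1)^n$ has dimension at least $n-s$.

*Proof.* Suppose that both conclusions fail.

**The factors have many common zeros.** We check Hall's condition for the $2p$ sets $B_q$ and $E\setminus B_q$. A subfamily containing some $E\setminus B_q$ has a union of size at least $n/2>2p$. If $s$ of the sets $B_q$ have a union of size $u$, then
$$\frac s{u+1}\le\sum_q\frac1{|B_q|+1}<1,$$
so $s\le u$. The $2p$ sets therefore have distinct representatives.

Substitute $z_j=a_j/c_j$. Multiply $F_q$ by $\prod_{j\in B_q}c_j$ and $G_q$ by $\prod_{j\in E\setminus B_q}c_j$ to obtain forms $\hat F_q,\hat G_q$. Then
$$\sum_q\hat F_q\hat G_q=\hat U:=\int_0^1(1-t)^e\prod_{j\in E}\ell_j(t)\,dt,\qquad \ell_j(t)=tc_j+(1-t)a_j.$$

Let $Z\subseteq(\mathbb P^1)^n$ be the common zero set of all the $\hat F_q$ and $\hat G_q$. Fix arbitrarily the coordinates that are not representatives. The remaining square system has a degree matrix with positive permanent, so $Z$ is nonempty. Hence $\dim Z\ge n-2p>n/2$.

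The points with at most $n/2$ distinct coordinates form a set of dimension at most $n/2$. So $Z$ contains a point with $\kappa>n/2$ distinct coordinates $(a_j:c_j)$.

**Such a point cannot exist.** At this point all first derivatives of $\hat U$ vanish, by the product rule. Adding the derivatives in $a_j$ and $c_j$ gives
$$\int_0^1(1-t)^e\prod_{j'\ne j}\ell_{j'}(t)\,dt=0\qquad(j\in E).\tag{3}$$

Let $J$ index $\kappa$ distinct coordinates, and put $Q=\prod_{j\in E\setminus J}\ell_j$. This polynomial is nonzero and has degree at most $n-\kappa\le\kappa-1$.

The $\ell_j$ with $j\in J$ are pairwise nonproportional linear forms in $(t,1-t)$. By Lagrange interpolation, the $\kappa$ products $\prod_{j'\in J\setminus\{j\}}\ell_{j'}$ span all polynomials of degree at most $\kappa-1$. In particular, their span contains the polynomial $\overline Q$ with conjugate coefficients. Taking the corresponding combination of (3) yields
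$$\int_0^1(1-t)^e|Q(t)|^2\,dt=0,$$
which is impossible. ∎

For the second lemma, let $D$ be large and put $r=\lfloor\sqrt D\rfloor$. Fix a sample, its unwind-free program, and a leaf $k$ with $|C_k|\ge D/3$. For a value with $g^{(k)}\ne0$, define its *gap* by
$$\delta_k(g)=|C_k|-(\text{largest number of ratios in an irreducible factor of }g^{(k)}),$$
where the subtracted number is zero for a constant.

Suppose that $g$ serves $(i,k)$ for some $i\in C_k$, and that $\delta_k(g)\le r$. A largest factor of $g^{(k)}$ is then wide, so by (B) its ratios lie in $C_k\setminus\{i\}$. This factor is unique up to scaling, because two disjoint sets of that size do not fit in $C_k$. We call its set of ratios the *core* of $g$.

The core omits exactly $\delta_k(g)\ge1$ elements of $C_k$, and it omits every feature that $g$ serves with leaf $k$. Therefore
$$g\text{ serves }(i,k)\text{ for at most }\delta_k(g)\text{ features }i\in C_k.\tag{4}$$

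For $I\subseteq C_k$, we call $g$ *$(I,k)$-close* if it serves $(i,k)$ for some $i\in I$ and $\delta_k(g)\le r$.

**Lemma 2.** *For every $I\subseteq C_k$, the program reads at least $|I|/4$ entries that are $(I,k)$-close, or it performs at least $|I|(\ln D)/16$ additions whose results are $(I,k)$-close.*

*Proof.* Fix $i\in I$ and an integer $1\le\tau\le r$. Put $E=C_k\setminus\{i\}$ and $n=|E|$. Since $D$ is large, $n\ge4(r+1)$.

Call a value *high* if it serves $(i,k)$ and has gap at most $\tau$. Free inputs are not high. Lemma 1 with $p=1$ shows that $U_{k,E}$ is irreducible and involves all $n$ ratios. So the output $\phi_i$ has gap one and is high.

**Step 1: expand through the high values.** Taking $k$-parts commutes with every step of the program. If the result of a step serves $(i,k)$, then so does each operand with a nonzero $k$-part. In a high product, exactly one operand contains the largest factor. That operand is high, and the other is not.

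For a high value $g$, consider the paths from $g$ to $\phi_i$ that consist of high values. Give each path a weight by multiplying one factor per step: the relevant coefficient at an addition, and the $k$-part of the other operand at a product. Let $H_g$ be the sum of these weights. By (A), $H_g$ is multilinear and involves no ratio of any input from which $g$ is computed.

Expanding backwards from the output gives
$$\phi_{ik}=\sum_{g\text{ high entry}}g^{(k)}H_g\;+\sum_{g\text{ high addition}}\ \sum_{\substack{u\text{ operand of }g\\u\text{ not high}}}\alpha_{g,u}\,u^{(k)}H_g,\tag{5}$$
where $\alpha_{g,u}$ is the coefficient of $u$ in $g$. Every term is multilinear.

**Step 2: split each term.** Set all ratios outside $E$ to $1/2$. By (1), the left side of (5) becomes a nonzero multiple of $U_{k,E}$.

An entry term factors across the partition of $E$ into the core of $g$ and its complement. The complement has size $\delta_k(g)-1\le n/2$.

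Now take a nonzero term of the second sum. Since $u$ serves $(i,k)$ and is not high, every irreducible factor of $u^{(k)}$ has at most $n-\tau$ ratios. Since $H_g$ avoids the core of $g$, it has at most $\tau-1$ ratios from $E$. The term is therefore a product over disjoint blocks that cover $E$, each of size at most $n-\tau$. Here absent variables count as singleton blocks.

If some block has size at least $\tau$, separate it from the rest. Otherwise, collect blocks until their total size lies in $[\tau,2\tau)$. As $n\ge3\tau$, in both cases the term factors across a partition whose two sides have size at least $\tau$.

**Step 3: apply Lemma 1.** Let $N_i(\tau)$ be the number of high additions. Let $W_i$ be the sum of $1/\delta_k(g)$ over the entries that serve $(i,k)$ and have gap at most $r$. We claim that
$$W_i+\frac{2N_i(\tau)}{\tau+1}\ge1.\tag{6}$$

Apply Lemma 1 to the $p$ terms from Step 2, with $z_j=R_{kj}$. Its second alternative gives (6) directly. In its first alternative, each term accounts for at least $1/(\tau+1)$ on the left of (6). That side is then at least $n/(4(r+1))\ge1$.

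**Step 4: sum over scales and features.** Let $A_i$ be the sum of $1/\delta_k(g)$ over the additions that serve $(i,k)$ and have gap at most $r$. If $W_i<1/2$, then (6) gives $N_i(\tau)\ge(\tau+1)/4$ for every $\tau\le r$. Using $1/\delta\ge\sum_{\tau=\delta}^r\frac1{\tau(\tau+1)}$, we obtain
$$A_i\ge\sum_{\tau=1}^r\frac{N_i(\tau)}{\tau(\tau+1)}\ge\frac14\sum_{\tau=1}^r\frac1\tau\ge\frac{\ln D}8.$$

So at least half of the features in $I$ have $W_i\ge1/2$, or at least half have $A_i\ge(\ln D)/8$. By (4), $\sum_{i\in I}W_i$ is at most the number of close entries, and $\sum_{i\in I}A_i$ is at most the number of close additions. ∎

### A.4 Proof of Theorem 3

Put $\beta=\max\{b,\lceil D/\log_2D\rceil\}$. We first assume $\beta\le\varepsilon D/8$.

**The tree.** Let $K$ be the largest power of two with $2\beta K\le D$. Then $D/(4\beta)<K\le\log_2D$. Put
$$s=D-m-\log_2K-2\beta,$$
so that $s\ge\varepsilon D/2$ for large $D$.

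A *chain* is a sequence of internal nodes, each with a leaf as its left child and with the continuation as its right child. A *broom* has three layers:

1. a chain of $s$ nodes, the handle;
2. a complete binary tree of depth $\log_2K$;
3. at each of the $K$ ends of that tree, a chain of $2\beta$ nodes that finishes in a *marked* leaf.

Attach a broom at each of the $2^m$ ends of a complete tree of depth $m$, and give every node its own feature. The tree has depth $D$, and every marked leaf lies at that depth. Each broom has $s+K+2\beta K$ leaves, so $2^mD/2\le L\le3\cdot2^mD$.

**Good brooms.** For a given broom, let $I$ be the set of handle nodes at which the sample goes right. Then $I\subseteq C_k$ for all its marked leaves $k$. Call the broom *typical* if $|I|\ge\varepsilon D/8$ and $|C_k|\ge D/3$ for all its marked leaves. By the Chernoff bound, it is atypical with probability $o(1)$.

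Call a typical broom *good* if no entry is both $(I,k)$-close and $(I,k')$-close for two different marked leaves $k,k'$ of that broom.

**Different brooms use different values.** Say that a value *belongs to* a broom if some wide factor of one of its parts involves a handle ratio of that broom, and no wide factor of any part involves a handle ratio of another broom. This property does not depend on the sample, and a value belongs to at most one broom.

Let $g$ be $(I,k)$-close for a marked leaf $k$ of a typical broom, and let it serve $(i,k)$ with $i\in I$. Its core meets $I$, because $|I|>r$.

- If $g$ is free of $v$, then by (B) its wide factors involve only ratios on $P_k$.
- If $g$ is linear in $v$, then it serves $(i,l)$ for every leaf $l$ with $g^{(l)}\ne0$. By (B), a wide factor can occur in $g^{(l)}$ only when $l$ lies below $i$, and it then involves only ratios on $P_l$.

In both cases $g$ belongs to this broom.

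**Most brooms are good.** Fix an entry $g$ that belongs to some broom, and two marked leaves $k\ne k'$ of that broom. Suppose that the broom is typical and that $g$ is close for both leaves.

Then $C_k$ is obtained by adding at most $r$ nodes to the set of ratios in the unique largest factor of $g^{(k)}$. That set does not depend on the sample, so there are at most $(D+1)^r$ possibilities for $C_k$. The same holds for $C_{k'}$.

The pair $(C_k,C_{k'})$ determines the outcomes on $P_k\cup P_{k'}$, which has at least $D+2\beta$ nodes. The event therefore has probability at most $(D+1)^{2r}2^{-D-2\beta}$.

Summing over entries and pairs of leaves, the expected number of typical brooms that are not good is at most
$$L2^{D+\beta}K^2(D+1)^{2r}2^{-D-2\beta}\le2^m\cdot3DK^2(D+1)^{2\sqrt D}\,2^{-\beta}=o(2^m),$$
because $\beta\ge D/\log_2D$. By Markov's inequality, at least half of the brooms are good with probability $1-o(1)$.

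**The cost.** Apply Lemma 2 to each marked leaf of a good broom. Either one leaf forces $|I|(\ln D)/16$ close additions, or the $K$ leaves together force $K|I|/4$ distinct entries. All these values belong to the broom, so the costs add over brooms. The total is at least
$$2^{m-1}\cdot\frac{\varepsilon D}8\cdot\min\Bigl\{\frac{\ln D}{16},\frac K4\Bigr\}=\Omega\Bigl(\varepsilon L\min\Bigl\{\log D,\frac D{b+1}\Bigr\}\Bigr).$$

Finally, suppose $\beta>\varepsilon D/8$. For large $D$ this means $b>\varepsilon D/8$, so it suffices to prove a bound of order $L$. Use the tree constructed with $\lfloor\varepsilon D/8\rfloor$ in place of $\beta$. At least half of its brooms are typical with probability $1-o(1)$. Applying Lemma 2 to one marked leaf in each of them gives cost $\Omega(\varepsilon L)$, whatever the table size. ∎

### A.5 Programs That Are Unwind-Free

**Table methods.** Fast TreeSHAP v2 multiplies the entry $U_{k,C_k\setminus\{i\}}$ by $v_k$ and by the remaining factors of (1), and adds the result to $\phi_i$. Woodelf and Theorem 1 only form partial sums of the terms $v_k\phi_{ik}$. In each case (A) and (B) follow from (1).

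**Exact quadrature.** At a fixed quadrature node, every nonzero part of the integrand for $\phi_i$ is a product of univariate factors. The integrand is therefore a free input, however an implementation computes it. In a partial sum over nodes, the $k$-part is zero if $i\notin P_k$. Otherwise it is the prefactor in (1) times a polynomial in the ratios of $C_k\setminus\{i\}$. So (A) and (B) hold.

**Subtraction-free programs.** Treat $R_j$ and $1-R_j$ as separate indeterminates. By (1), each $\phi_{ik}$ is, up to sign, a polynomial with nonnegative coefficients. Collecting terms by sign gives $\phi_i=\phi_i^+-\phi_i^-$.

Suppose that all inputs, including table entries, have nonnegative coefficients. Suppose also that the program computes the formal polynomials $\phi_i^\pm$ with products and positive combinations, and subtracts only at the end. Discard unused steps.

No monomial can cancel. Every output monomial has degree one in $v$ and contains at most one indeterminate of each node, which forces (A).

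If $g$ serves $(i,k)$, then multiplying the monomials of $g^{(k)}$ by one fixed monomial turns them all into monomials of $\phi_{ik}$. In particular, $i\in P_k$. The monomials of $\phi_{ik}$ all agree outside $C_k\setminus\{i\}$. Hence $g^{(k)}$ is a monomial times a polynomial in the ratios of $C_k\setminus\{i\}$, which gives (B).
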